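# The Horizon Needed to Escape Local Minima with Safe Model Predictive Control in an Unknown Random Maze

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under partially unknown constraints, model predictive control (MPC) is kept safe by a backup trajectory of $N$ steps that ends in a steady state. Progress is enforced by letting the offset cost of that steady state rise by at most a slack $S$. We determine, up to constants, what these requirements cost in a random maze.

The maze is bond percolation on $\mathbb Z^d$ with any parameter $p_c<p<1$. The vehicle has bounded speed, can move from rest to rest along corridors, and has a fixed sensing range. The offset cost is the Euclidean distance to the target. Start and target lie in the infinite cluster, at distance $D$. Let $M=N+S$.

In the plane, the target can be reached with a prescribed probability exactly when $M$ is at least of order $\sqrt{\log D}$, and the least arrival time is then of order $D^{1+\Theta(1/M)}$. In three or more dimensions, a large enough constant $M$ suffices, and the least arrival time is $\Theta(D+D\log D/M)$. The lower bounds hold for all causal controllers that meet the two requirements. An explicit scheme attains them, also with $S=0$.

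## I. Introduction

### Motivation

A vehicle that sees only its surroundings stays safe if it always knows how to come to rest in the space it has seen. Soloperto, Mesbah and Allgöwer [1] pair such a backup trajectory with an exploring trajectory, and limit the growth of the backup cost through a storage variable. Their goal is the best reachable setpoint. Their guarantee is local: the limit setpoint cannot be improved within the horizon and the sensed neighborhood.

This leaves the main design question open. How much horizon and storage are needed to actually reach the target, and how long does it take? An arbitrary environment can contain pockets of any depth, so we study the standard model of random clutter.

A dead end of depth $k$ has probability exponentially small in $k$, which suggests that a trip of length $D$ needs a horizon of order $\log D$. We show that this is the right order for arrival in linear time. For arrival alone much less is needed, and the answer depends on the dimension.

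### Related work

MPC with artificial setpoints converges to the best setpoint under convexity conditions [2]. The schemes in [3], [4] forbid the cost of the terminal steady state to increase. With a known map, a shortest-path offset cost removes local minima [5]. Separate performance and safety trajectories are used in [6]–[8]. Benchmarks for safe planning are given in [9], and exploration guarantees in [10]. Neither restricts the growth of the offset cost.

Worst-case navigation without a map goes back to [11], [12]. In random environments, [13] studies the critical speed of flight through a forest, and [14] the trapping of biased random walks.

The closest result is due to Angel, Benjamini, Ofek and Wieder [15]. For every $p>p_c$, local search connects two points of a cluster at distance $D$ with $O(D)$ expected probes. That search may move away from the target without limit. We know of no earlier bounds for the case where this retreat is limited, as it is by a backup constraint.

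Our proofs borrow block renormalization [16]–[18], the boundary-following idea of [11], and the cycle-space argument of Timár [19].

### Contributions

For the model of Section II and a fixed success probability, we prove the following orders.

| | $d=2$ | $d\ge3$ |
|---|---|---|
| Least $M=N+S$ that permits arrival | $\Theta(\sqrt{\log D})$ | $O(1)$ |
| Least arrival time above this threshold | $D^{1+\Theta(1/M)}$ | $\Theta(D+D\log D/M)$ |
| Least $M$ for arrival in time $O(D)$ | $\Theta(\log D)$ | $\Theta(\log D)$ |

- *Limits of the architecture:* The lower bounds allow any learning cost, unlimited memory and computation, and randomization.
- *Global convergence:* A recursively feasible scheme attains the bounds for every $p>p_c$. It can do so while the offset cost of its backup never increases.
- *Horizon against storage:* Once the horizon covers one rest-to-rest maneuver, only the sum $N+S$ matters.

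The scheme keeps a map and replaces the learning cost of [1] by a waypoint rule. We do not claim that the original learning cost attains these bounds.

### Outline

Section II states the problem. Section III gives the preliminaries and the lower bounds. Section IV presents the scheme, and Section V contains the proofs. Section VI gives an example, and Section VII concludes.

### Notation

The Euclidean norm is $|\cdot|$, which also denotes the size of a finite set. A subset of a grid is $*$-connected if it is connected when nodes at sup-distance one count as adjacent. Its bounding box is the smallest axis-parallel box containing it.

## II. Problem Setup

Each edge of $\mathbb Z^d$, $d\ge2$, is open with probability $p$, independently. The *maze* $\Gamma\subset\mathbb R^d$ is the union of $\mathbb Z^d$ and the open edges. We fix $p_c<p<1$, where $p_c$ is the percolation threshold.

The vehicle is a known nonlinear system
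$$x_{t+1}=f(x_t,u_t),\qquad y_t=\psi(x_t)\in\mathbb R^d,\qquad (x_t,u_t)\in\mathcal Z(\Gamma).\tag{1}$$
Trajectories in $\mathcal Z(\Gamma)$ are called admissible. The *cell* $v_t\in\mathbb Z^d$ is the coordinatewise rounding of $y_t$.

**Assumption 1.**

(a) Along an admissible trajectory, consecutive cells coincide or are joined by an open edge.

(b) Every point $y$ of a lattice edge is the output of a known steady state $r(y)$, which is admissible if $y\in\Gamma$. There is $L\ge1$ such that, for any points $y,y'$ of one edge, a known $L$-step trajectory leads from $r(y)$ to $r(y')$ and is admissible whenever that edge is open.

We call such a trajectory a *move*.

**Assumption 2.** At time $t$ the controller sees the edges that have an endpoint within distance $h\ge0$ of $v_t$. It has no other information on the realization of $\Gamma$.

The safe set $\mathcal E_t$ consists of the pairs $(x,u)$ that are admissible in every maze consistent with the observations up to time $t$.

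*Convergence constraint.* The target is the origin. The vehicle starts at $r(v_0)$, with $v_0\in\mathbb Z^d$ and $|v_0|=D$.

**Definition 1.** Let $N\ge1$ and $S\ge0$. A causal, possibly randomized controller is an *$(N,S)$-scheme* if it always holds an $N$-step backup trajectory in $\mathcal E_t$ that starts with $(x_t,u_t)$ and ends in a steady state in $\mathcal E_t$, whose output $y^B_t$ satisfies
$$|y^B_t|\le|y^B_s|+S\qquad\text{for all }s\le t.\tag{2}$$

**Remark 1.** For $S=0$, (2) is the monotonicity condition of [3], [4], for any cost that increases with $|y|$.

In [1], the backup cost $F_t=\epsilon V_N+T$ is bounded by a nonincreasing budget, and the storage $S_{t+1}$ is the unused part of that budget. Hence $F_t\le F_s+S_{s+1}$ for $s\le t$. With $T=|y|$, this gives (2) for any $S$ that bounds $\epsilon V_N$ plus the storage. The storage is not capped in [1]. For that scheme, our lower bounds say how large these quantities must become on a successful run (Remark 2).

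*Control goal.* Let $t^*$ be the first time from which the vehicle rests at $r(0)$. Let $\mathcal C$ be the event that $v_0$ and $0$ lie in the infinite cluster. Given $\delta\in(0,1)$, we seek the least bound on $t^*$ that holds with probability $1-\delta$, conditionally on $\mathcal C$.

### A. Motivating example

The following picture is informal. By (2), the vehicle works in a band of width about $M$ around a sphere centered at the target, and each step inward is final.

In the plane, walls cross this band at spacing $e^{\Theta(M)}$, so the vehicle can use an arc of that length. Three well-placed walls in the next band cut this arc in half, and they appear with probability $e^{-\Theta(M)}$. After about $M$ halvings, one more wall traps the vehicle. Traps therefore occur at rate $e^{-\Theta(M^2)}$, which explains $\sqrt{\log D}$.

In three dimensions the band is a thick surface, and a small wall does not divide it. Before stepping inward, the vehicle can verify a sideways route of length $\log D$. Only a wall of comparable size can then enclose it.

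## III. Preliminaries for the MPC Scheme

### A. Percolation and sparse sets

We use the following known facts for $d\ge2$ and $p>p_c$; see [16, Secs. 2.2, 7.4, 8.2] and [17].

- **(P1)** There is almost surely a unique infinite cluster. It has density $\theta>0$, and $\mathbb P(\mathcal C)\ge\theta^2$. A ball meets it with probability tending to one as the radius grows.
- **(P2)** For fixed $\eta\in(0,1)$, the open subgraph of $\{-n,\dots,n\}^d$ has exactly one component of diameter at least $\eta n$, with probability tending to one.

Consider a random set of *bad* nodes in a grid of dimension at most three. It is *$q$-sparse* if every finite set $A$ is entirely bad with probability at most $q^{|A|}$. Suppose each node is bad with probability at most $q'$, and the edges that determine this event overlap those of at most $\Delta$ nodes. Choosing $|A|/\Delta$ nodes of $A$ with disjoint edge sets shows that the bad set is $(q')^{1/\Delta}$-sparse.

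At most $(26e)^j$ $*$-connected sets of size $j$ contain a given node, and each has $2^j$ subsets. For a $q$-sparse set it follows that
$$\mathbb P\big(\text{a given node lies in a }*\text{-connected set of at most }a\text{ nodes, at least }b\text{ of them bad}\big)\le300^aq^b.\tag{3}$$

A *clump* is a $*$-component of the bad set. If $300q<1$, all clumps are almost surely finite. A node is *exposed* if it lies in the bounding box of no clump. The bounding box of a clump of $j$ nodes has sides of at most $j$ nodes, so
$$\mathbb P(\text{a given node is not exposed})\le\sum_{j\ge1}(2j+1)^3(300q)^j.\tag{4}$$

### B. Searching along a path

Consider a grid whose *links* are open or closed. An agent can test a link from either end, and can traverse open links. A unit square is *blocked* if it contains a closed link.

For a walk $P$, the *search graph* consists of the open links that lie on $P$ or on a blocked square. For $z\in P$, the procedure $\mathrm{Search}(P,z)$ visits the component of $z$ in this graph depth-first and returns to $z$. The agent recognizes the blocked squares at a node by trying to walk around each of them. Thus the search needs a bounded number of tests and traversals per visited node.

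Let $B(P)$ be the union of the clumps that meet $P$.

**Proposition 1.** Let the grid be $\mathbb Z^2$, $\mathbb Z^3$, or $\{0,\dots,s-1\}^2$ with $s\ge2$. Suppose that all corners of blocked squares are bad, and that $B(P)$ is finite, with $|B(P)|<s$ in the last case.

(i) $\mathrm{Search}(P,z)$ visits only nodes of $P\cup B(P)$.

(ii) Let $z,z'\in P$. Suppose that for every clump $B\subset B(P)$, each of $z,z'$ is joined by an open path, possibly trivial, to a node outside the bounding box of $B$. Then $\mathrm{Search}(P,z)$ visits $z'$.

Below, the state of a link is fixed when it is first tested. We apply Proposition 1 to the resulting configuration, counting untested links as open.

### C. Limits of every $(N,S)$-scheme

**Theorem 1.** Let Assumptions 1 and 2 hold. There are $c,D_0>0$, depending only on $d,p,h$, such that every $(N,S)$-scheme satisfies the following for $D\ge D_0$, $\tau\ge1$ and $M=N+S$.

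(a) If $\tau M\le c\log D$, then $\mathbb P(t^*\le\tau D)\le2/D$.

(b) If $d=2$ and $M(1+\log\tau)\le c\log D$, then $\mathbb P(t^*\le\tau D)\le2/D$.

(c) If $d=2$ and $M\le c\sqrt{\log D}$, then $\mathbb P(t^*<\infty)\le2/D$.

## IV. Proposed MPC Framework

The scheme does not adopt a better backup setpoint as soon as it finds one. It first verifies a wide, connected family of setpoints on the next smaller sphere, and only then steps inward.

### A. Proposed MPC scheme

Every $L$ steps, the rule below issues a *waypoint* $y^W$, one move away along an edge known to be open. It also issues a backup output $y^B$. If the waypoint is due in $k_t\le L$ steps, the controller solves
$$
\begin{aligned}
\min\;&\textstyle\sum_{k=0}^{N-1}\ell(x_{k|t},u_{k|t})\\
\text{s.t. }\;&x_{0|t}=x_t,\quad x_{k+1|t}=f(x_{k|t},u_{k|t}),\quad(x_{k|t},u_{k|t})\in\mathcal E_t,\\
&x_{k_t|t}\text{ is the state of }r(y^W),\qquad x_{N|t}\text{ is the state of }r(y^B),
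\end{aligned}\tag{5}
$$
and applies $u_{0|t}$. The stage cost $\ell$ is arbitrary, and any feasible solution may be used. When the rule stops, the steady input is applied forever.

The rule has two parameters, a large constant $K_0$ and an integer $m\ge1$. Put
$$I=\lfloor D/(K_0m)\rfloor,\qquad K=D/(Im).$$
We will have $I\ge4$, so $K_0\le K\le2K_0$.

### B. A coarse grid adapted to the offset cost

Let $d'=\min\{d,3\}$. The nodes of $\mathbb Z^{d'}$ are called *sites*. Choose a linear isometry $\iota:\mathbb R^{d'}\to\mathbb R^d$ with $\iota e_1=v_0/D$, and define
$$\Phi(z)=K\frac{\|z\|_\infty}{|z|}\,\iota z,\qquad\Phi(0)=0.$$
Then $|\Phi(z)|=K\|z\|_\infty$. The ratio $\|z\|_\infty/|z|$ lies in $[1/\sqrt3,1]$ and has gradient at most $2/|z|$. Therefore
$$\tfrac18K|z-z'|\le|\Phi(z)-\Phi(z')|\le3K|z-z'|.\tag{6}$$
Let $U(z)$ be the ball of radius $8\sqrt d\,K$ around $\Phi(z)$, and let
$$\Pi(z)=\{y:\ |y|=K\|z\|_\infty,\ |y-\Phi(z)|\le K\}.$$

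Each site receives at most one *marker*, a point of $\Pi(z)\cap\Gamma$. Being at a site means resting at its marker. Initially only $z_0=Ime_1$ has a marker, namely $v_0$.

To *test* the link from $z$ to a neighbor $z'$, the vehicle explores depth-first the open edges it can reach inside $U(z)$, and returns.

- If $z'$ has a marker, the link is open exactly when that marker was found.
- Otherwise, the link is open exactly when a point of $\Pi(z')$ was found. One such point becomes the marker of $z'$.

Testing or traversing a link takes a number of moves bounded in terms of $d$ and $K_0$.

### C. Jumps

A *column* is a pair $(i,w)\in\mathbb Z\times\mathbb Z^{d'-1}$, and $i$ is its *layer*. Its *gate* is the row of sites
$$A(i,w)=\{m(i,w)+je_2:\ 0\le j<m\}.$$
If all coordinates of $w$ lie in $\{0,\dots,i-1\}$, all markers in this gate have norm exactly $Kim$. Each gate receives at most one distinguished site, its *post*. The post of $A(I,0)$ is $z_0$.

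A *jump* from a post $a$ to a destination uses the following walk $P$.

- If the destination is the origin, or a gate that has a post, $P$ is a shortest grid path from $a$ to that site.
- If it is a gate without a post, $P$ is a shortest path to the first site of the gate, followed by the gate itself.

The jump runs $\mathrm{Search}(P,a)$, aborting and returning to $a$ if $7m$ sites have been visited. In the first case it succeeds if the destination site was visited. In the second it succeeds if some site of the gate was visited, and the first such site becomes the post. The path in the search tree is recorded as a *route*.

In all jumps below, $P$ has at most $6m$ sites.

### D. Stages

The rule runs stages $i=I,I-1,\dots,4$. Define
$$s_i=\begin{cases}\min\{2^n,\,i-1\},\quad n=\lceil(\log_2I)/m\rceil,&d=2,\\[2pt] 1+\lceil(\log_2i)/m\rceil,&d\ge3.\end{cases}\tag{7}$$
Then $2\le s_i\le i-1$. Stage $i$ works on the grid $Q_i=\{0,\dots,s_i-1\}^{d'-1}$ of columns in layer $i$. Its reference path is $P_i=Q_i$ if $d=2$, and $P_i=\{0,\dots,s_i-1\}\times\{0\}$ otherwise.

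To test the link from $w$ to $w'$ in $Q_i$, the vehicle makes three jumps from the post of $A(i,w)$. Their destinations are
$$A(i-1,w),\qquad A(i,w'),\qquad A(i-1,w').$$
The link is open if all three succeed. An open link thus joins its two posts in layer $i$ by one route, and its two posts in layer $i-1$ by two routes.

Stage $i$ inherits a *rail*: a tree of posts in layer $i$ whose neighbors are joined by two routes. The first rail is the single post $z_0$. The stage has three steps.

1. Tour the rail. At each rail column $w\in P_i$ not visited by an earlier search of this stage, run $\mathrm{Search}(P_i,w)$ in $Q_i$. For $d=2$ this just finds the open interval containing $w$.
2. Select a search that visited the most columns of $P_i$. If no search visited at least two, stop.
3. Go along the rail to the start of that search, and descend to the post below it, using at most two routes. The posts in layer $i-1$ below the search tree form the next rail.

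After stage 4, the vehicle jumps to the origin. If the jump succeeds, it follows the recorded route. It then stops.

The whole motion is a sequence of *legs*. A leg starts at a post of the current layer, and is either a jump or a walk along at most two routes. The backup output $y^B$ is either always the starting point of the current leg, or always the current waypoint. Section V-C makes this choice.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. There is $C$, depending only on $d,p,L,\delta$, with the following property. Let $D\ge C$, $N\ge L$ and $M=N+S\ge C$. If $d=2$, let also $M\ge C\sqrt{\log D}$.

Then, for suitable $K_0$ and $m$, problem (5) is always feasible and the controller is an $(N,S)$-scheme, in every maze. Conditionally on $\mathcal C$, with probability at least $1-\delta$,
$$t^*\le\begin{cases}C\,D^{1+C/M},&d=2,\\ C\,D\,(1+\log D/M),&d\ge3.\end{cases}$$

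Since $\mathbb P(\mathcal C)\ge\theta^2$ and $t^*\ge D$, Theorem 1 shows that these bounds, and the planar condition on $M$, are optimal up to the constants. This gives the table in Section I.

## V. Theoretical Analysis

### A. Proof of Proposition 1

(i) A link of the search graph that is not on $P$ has two bad ends. If one end is in $P\cup B(P)$, both are in $B(P)$. The claim follows by induction along the search.

(ii) We add sets of links modulo two. Let $P'\subset P$ be a path from $z$ to $z'$. Every closed link has both ends in one clump, and we say that it belongs to that clump.

Fix a clump $B\subset B(P)$. The complement of its bounding box is connected. In the finite grid, this holds because the box misses an entire row and an entire column. Hence some path $P_B$ from $z$ to $z'$ uses no closed link of $B$.

The cycle $P'+P_B$ is a sum of unit squares. Let $\Sigma_B$ be the sum of those squares that contain a closed link of $B$. Then $P'+\Sigma_B$ equals $P_B$ plus the remaining squares, so it contains no closed link of $B$. All corners of the squares in $\Sigma_B$ lie in $B$, so $\Sigma_B$ contains no closed link of another clump.

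It follows that $P'+\sum_B\Sigma_B$ contains no closed link and lies in the search graph. For $z\ne z'$, its only nodes of odd degree are $z$ and $z'$. It therefore connects them. ∎

### B. Proof of Theorem 1

We condition on the controller's randomness. The constants $C_1,C_2,\dots$ depend only on $d,p,h$, and $D$ is large.

The backup ends at most $N$ cells from $v_t$. Hence (2) gives
$$|v_t|\le|v_s|+W\quad(s\le t),\qquad W=2N+S+\sqrt d.\tag{8}$$
Put $H=W+h+4\le C_1M$, and define
$$\rho_k=D-kH,\qquad\sigma_k=\inf\{t:|v_t|\le\rho_k\}.$$
Three facts follow directly.

- **(F1)** Edges inside the ball of radius $\rho_k-h-1$ are unseen at time $\sigma_k$.
- **(F2)** Edges inside the ball of radius $\rho_k+W+2$ are unseen before time $\sigma_{k-1}$.
- **(F3)** From time $\sigma_k$ on, $|v_t|\le\rho_k+W$.

Given the history, unseen edges are independent and closed with probability $1-p$. We consider the indices $1\le k\le D/(2H)$. There are at least $D/(4H)$ of them.

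*Repeated trials.* Suppose a property of the index $k$ is decided at time $\sigma_k$. Suppose also that, when it holds, $\sigma_{k+a}=\infty$ has conditional probability at least $\pi$, where $aH<D/2$. Take the first index with the property, then the first one at least $a$ later, and so on. Successive conditioning gives
$$\mathbb P\big(t^*<\infty\text{ and at least }D/(8H)\text{ indices have the property}\big)\le\exp\Big(-\frac{\pi D}{8aH}\Big).\tag{9}$$
This is at most $1/D$ if $\pi\ge D^{-1/2}$ and $aH\le\log D$.

*Part (a).* Call $k$ *quick* if $\sigma_k-\sigma_{k-1}\le8\tau H$. If $t^*\le\tau D$, at least $D/(8H)$ indices are quick.

Let $k$ be quick. Let $V$ be the set of vertices of norm at most $\rho_k+W$ that lie on an edge seen by time $\sigma_k$. By (F2), $|V|\le C_2\tau H$. With conditional probability at least $e^{-C_3\tau H}$, all unseen edges incident to $V$ are closed.

In that case (F3) confines the vehicle to $V$. All vertices of $V$ have norm greater than $\rho_k-h-2>\rho_{k+1}$, so $\sigma_{k+1}=\infty$. For small $c$, (9) with $a=1$ proves (a).

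*A trap in the plane.* Let $d=2$ and $H\le\lambda\le\sqrt D$. Call $k$ *narrow* if $\sigma_k<\infty$ and
$$|v_t-v_{\sigma_k}|\le\lambda\qquad\text{for }\sigma_{k-1}\le t\le\sigma_k.$$
Put $\nu=\lceil\log_2(\lambda/H)\rceil$. We claim that, for narrow $k$,
$$\mathbb P(\sigma_{k+\nu+1}=\infty\mid\text{history at }\sigma_k)\ge e^{-3C_4H(\nu+1)}.\tag{10}$$

A *wall* is a curve that meets only closed edges. The polygon through the cells $v_t$ cannot meet a wall. A segment or circular arc of length at most $32H$ meets $O(H)$ edges. If none of these is known to be open, the curve is a wall with conditional probability at least $\beta=e^{-C_4H}$.

Let $g=h+3$. A sector with apex at the origin *encloses at level $j$* if it contains $v_{\sigma_j}$ and both its sides are walls between the radii $\rho_j-g$ and $\rho_j+W+1$. We reveal the edges meeting certain curves in turn, and continue as long as all of them are closed.

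First take the sector of half-angle $16\lambda/D$ around $v_{\sigma_k}$. Its sides have distance at least $3\lambda$ from $v_{\sigma_k}$. By narrowness and (F2), the edges needed for enclosure at level $k$ are unseen. The sector thus encloses with probability at least $\beta^2$.

Now suppose a sector encloses at level $j$. At time $\sigma_j$, consider its two sides and its bisector between the radii $\rho_{j+1}-g$ and
$$\rho_j-g=\rho_{j+1}+W+1.$$
By (F1), the vehicle has seen none of the edges that meet these three segments. Those already revealed in this argument are closed. So all three are walls with probability at least $\beta^3$. By (F3), the vehicle then stays in the sector until $\sigma_{j+1}$. Either $\sigma_{j+1}=\infty$, or one half of the sector encloses at level $j+1$.

After $\nu$ halvings, the arc across the sector at radius $\rho_{k+\nu}-g$ has length at most $32\lambda2^{-\nu}\le32H$. By (F1), it is a wall with probability at least $\beta$. In that case $\sigma_{k+\nu+1}=\infty$. We used $3(\nu+1)$ walls, which proves (10).

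*Part (b).* Quick indices are narrow for $\lambda=8\tau H$, and then $\nu+1\le5+\log_2\tau$. For small $c$ we have $\lambda\le\sqrt D$, and (9) and (10) give the claim.

*Part (c).* Between $\sigma_{k-1}$ and $\sigma_k$, the polygon lies in the annulus
$$\rho_k-2\le|y|\le\rho_{k-1}+W,$$
whose width is at most $2H$. Cross this annulus by $\lfloor D/2\rfloor$ equally spaced radial segments. No edge meets two of them, so they are walls independently, each with probability at least $\beta$.

Let $b=\lceil3\beta^{-1}\log D\rceil$. With probability at least $1-D^2e^{-\beta b}\ge1-1/D$, any $b$ consecutive segments of any of these annuli include a wall. On this event, $t^*<\infty$ implies that every index is narrow for $\lambda=26b+2H$. Moreover,
$$H(\nu+1)\le C_5H(H+\log\log D)\le C_6c^2\log D+o(\log D),$$
and $\lambda\le\sqrt D$. For small $c$, (9) and (10) bound the remaining probability by $1/D$. ∎

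**Remark 2.** The proof uses Definition 1 only through (8). For an arbitrary safe controller, freeze the cell sequence just before (8) would fail. The bounds then apply to the event that the vehicle arrives without ever retreating by more than $W$.

### C. Recursive feasibility of the MPC problem (5)

A jump visits at most $7m$ sites. Hence, in every maze, a leg has at most $\mu m$ moves, where $\mu\ge1$ depends only on $d$ and $K_0$. Choose
$$m=\min\Big\{\Big\lfloor\frac{M}{(2L+2)\mu}\Big\rfloor,\ \lceil\log_2D\rceil\Big\}.\tag{11}$$
Once $K_0$ is fixed, a large $C$ gives $m\ge1$ and $I\ge4$. For $d=2$ it also gives $m^2\ge\log_2I$.

The legs of stage $i$ start at distance exactly $Kim$ from the target, so these starting distances never increase. By (11), one of two cases holds.

- *Case $N\ge2L\mu m$.* Let $y^B$ be the start of the current leg. Going to the waypoint and retracing the leg takes at most $L(\mu m+1)\le N$ steps, along edges known to be open. Condition (2) holds with zero slack.
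- *Case $S\ge2\mu m$.* Let $y^B=y^W$. One move suffices, since $N\ge L$. Each waypoint lies within $\mu m$ of the start of its leg, so (2) holds.

Thus (5) is feasible whenever a waypoint is issued. At other times, the shifted previous solution, extended by the steady input, is feasible because $\mathcal E_t\subset\mathcal E_{t+1}$.

### D. Convergence

We list exceptional events whose total probability tends to zero as $K_0\to\infty$, uniformly in $D$ and $m$. We fix $K_0$ so that this total is at most $\delta\theta^2$. By (P1), it then suffices to prove the time bound on $\mathcal C$, outside these events.

*Tests succeed at regular sites.* Call a point of $\Gamma$ *large* if it is joined in $\Gamma$ to a point at distance at least $K$. A site $z$ is *regular* if:

- **(R1)** any two large points within $4K$ of $\Phi(z)$ are joined by open edges inside $U(z)$;
- **(R2)** $\Pi(z')$ contains a large point for each neighbor $z'\ne0$ of $z$.

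Both conditions depend only on the edges in $U(z)$. Their probabilities tend to one, uniformly in $z$. For (R1), apply (P2) to a box of half-side $\lceil6K\rceil$ centered near $\Phi(z)$.

For (R2), let $\eta=1/(20\sqrt d)$. Take two balls of radius $\eta K$, centered on the ray through $\Phi(z')$ at distance $2\eta K$ on either side of that point. With probability tending to one, both meet the infinite cluster, by (P1). By (P2), the meeting points are then, with probability tending to one, joined inside a box of half-side $\lfloor K/(2\sqrt d)\rfloor$ centered near $\Phi(z')$. The joining path crosses $\Pi(z')$.

On $\mathcal C$, all markers and the origin are large. By (6), $\Pi(z)$ and $\Pi(z')$ lie within $4K$ of $\Phi(z)$. Hence every test made from a regular site finds its link open.

Call a site bad if it is within sup-distance one of an irregular site. All corners of blocked squares are then bad. By (6), the dependence between sites has a range that depends only on $d$. The bad sites are therefore $q$-sparse, with $q\to0$ as $K_0\to\infty$. By (4), we may assume that $z_0$ and $0$ are exposed.

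*Jumps succeed at regular columns.* Call a column *regular* if no $*$-connected set of at most $7m$ sites meets its gate and contains $m$ bad sites.

Consider a jump from a regular column. Then $|B(P)|<m$, since otherwise adding at most $m$ sites of $B(P)$ to $P$ would give a forbidden set. By Proposition 1(i), the jump is not aborted.

Every post is joined by open links to the exposed site $z_0$, and the origin is itself exposed. The bounding boxes of the clumps in $B(P)$ cover fewer than $m$ sites of a gate, so every gate has a site outside all of them. By Proposition 1(ii), the jump succeeds.

By (3), a column is irregular with probability at most $m\,300^{7m}q^m\le(2\cdot300^7q)^m$. Call a column bad if it is within sup-distance one of an irregular column of the same layer. The dependence between columns again has a range that depends only on $d$. Thus the bad columns are $\zeta^m$-sparse, with $\zeta\to0$ as $K_0\to\infty$.

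The final jump starts in one of three columns of layer 3, and we may assume that these are regular. It remains to show that no stage stops.

*The case $d\ge3$.* In $Q_i$, all corners of blocked squares are bad columns. Put $\chi=300^2\zeta^{1/4}$, which we may take below one. By (3) and (7),
$$\mathbb P\big(|B(P_i)|\ge s_i/4\big)\le300^{2s_i}\zeta^{ms_i/4}\le\chi^{ms_i}\le i^{\log_2\chi}.$$
The sum over $i\ge4$ tends to zero with $\zeta$. We may therefore assume that $|B(P_i)|<s_i/4$ for all $i$. By (4), we may also assume that column $0$ is exposed in $Q_I$.

Call a column of $P_i$ *free* if it lies outside the bounding boxes of the clumps in $B(P_i)$. More than $3s_i/4$ columns are free. By Proposition 1(ii), they all lie in one component of the search graph. Hence, if the rail contains a free column, the stage succeeds, and the new rail misses fewer than $s_i/4$ columns of $P_i$.

The first rail contains a free column. Inductively, the rail inherited by stage $i<I$ misses fewer than $s_{i+1}/4\le s_i/2$ columns of $P_i$. So it contains a free column too, and every stage succeeds.

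*The case $d=2$.* Here $n\le m$ and $I\le2^{mn}$. Among the columns with $0\le w<2^n$, we may assume the following.

- **(G1)** Those in layer $I$ and in the layers $1\le i\le2^n+1$ are regular.
- **(G2)** No $n$ consecutive layers, with top layer in $\{4,\dots,I\}$, contain $n$ irregular ones.

Indeed, (G1) fails with probability at most $2(4\zeta)^m$. Condition (G2) fails with probability at most
$$I\binom{n2^n}{n}\zeta^{mn}\le2^{mn}(e2^n\zeta^m)^n\le(4e\zeta)^{mn}.$$

Call stage $i$ *clean* if all columns of $Q_i$ are regular. A clean stage whose rail meets $Q_i$ produces the full rail $Q_i$. In particular, stage $I$ does so.

Now consider a stage $i>2^n+1$ with $k$ irregular columns, whose rail is an interval of $\xi$ columns. The regular columns of the rail form at most $k+1$ intervals, and all links inside these intervals are open. The longest interval found therefore has $\xi'$ columns, where
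$$\xi'+1\ge\frac{\xi+1}{k+1}\ge2^{-k}(\xi+1).$$

By (G1), a maximal run of unclean stages begins with $\xi=2^n$. By (G2), it has fewer than $n$ stages, and hence fewer than $n$ irregular columns in total. Throughout the run,
$$\xi'+1\ge(2^n+1)2^{-(n-1)}>2,$$
so no stage of the run stops.

The stages $i\le2^n+1$ are clean. The first of them is stage $I$ or has the same grid as its predecessor, so its rail meets its grid. Each later one inherits a full rail. Thus every stage succeeds.

*Arrival time.* The searches of stage $i$ visit disjoint sets of columns. Together they visit at most $2s_i$ columns, by Proposition 1(i) for $d\ge3$ and trivially for $d=2$. The same bound holds for the size of the rail that the stage produces.

Each stage therefore has $O(\max_is_i)$ legs, of at most $L\mu m$ steps each. Since $Im\le D$,
$$t^*=O\big(L\mu D\max_is_i\big).$$
By (7), $\max_is_i\le2D^{1/m}$ for $d=2$, and $\max_is_i\le2+(\log_2D)/m$ for $d\ge3$. Substituting (11) completes the proof of Theorem 2. ∎

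## VI. Example

Let the free space be the corridor system $\Gamma+[-\tfrac14,\tfrac14]^d$. Consider the double integrator
$$y_{t+1}=y_t+\omega_t,\qquad\omega_{t+1}=\omega_t+u_t,\qquad\|\omega_t\|_\infty\le\tfrac15,\qquad\|u_t\|_\infty\le\bar u.$$

*Assumption 1(a).* Suppose the rounding of a coordinate changes in one step. Before and after the step, that coordinate is within $1/5$ of a half-integer, and so more than $1/4$ from every integer. A free point has at most one such coordinate, and it then lies in the corridor of the corresponding open edge. The two cells are therefore joined by an open edge.

*Assumption 1(b).* Take an integer $L\ge1+\max\{5,1/\bar u\}$. Apply $(y'-y)/(L-1)$ in the first step, its negative in the last step, and zero in between. This moves the vehicle from rest at $y$ to rest at $y'$ along the edge.

A planar unicycle with speed at most $1/5$ that can turn on the spot satisfies Assumption 1 in the same way.

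*Discussion.* Take $S=0$ and a fixed, large horizon. In a three-dimensional maze, given $\mathcal C$, the double integrator reaches an arbitrarily distant target with probability $1-\delta$. It takes $O(D\log D)$ steps, and no scheme with this horizon has a better order. In a planar maze with the same horizon, the success probability of every $(N,0)$-scheme tends to zero as $D$ grows, however rare the obstacles are.

## VII. Conclusion

We determined the order of the horizon and slack with which backup-based MPC can cross an unknown supercritical maze, together with the best arrival time. Their sum must grow like $\sqrt{\log D}$ in the plane and can stay bounded in higher dimensions. Linear arrival time requires order $\log D$ in every dimension.

The results concern independent, static mazes and vehicles that can stop. The constants are large and have not been optimized. The sharp constant at the planar threshold, and extensions to correlated obstacles, remain open.

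## References

[1] R. Soloperto, A. Mesbah, and F. Allgöwer, "Safe exploration and escape local minima with model predictive control under partially unknown constraints," arXiv:2205.03614, 2022.

[2] D. Limon, A. Ferramosca, I. Alvarado, and T. Alamo, "Nonlinear MPC for tracking piece-wise constant reference signals," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[3] L. Fagiano and A. R. Teel, "Generalized terminal state constraint for model predictive control," *Automatica*, vol. 49, 2013.

[4] M. A. Müller, D. Angeli, and F. Allgöwer, "Economic model predictive control with self-tuning terminal cost," *Eur. J. Control*, vol. 19, 2013.

[5] J. Köhler, D. Zhang, R. Soloperto, A. Carron, and M. Zeilinger, "An MPC framework for efficient navigation of mobile robots in cluttered environments," arXiv:2509.15917, 2025.

[6] T. Koller, F. Berkenkamp, M. Turchetta, and A. Krause, "Learning-based model predictive control for safe exploration," arXiv:1803.08287, 2018.

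[7] J. Tordesillas, B. T. Lopez, M. Everett, and J. P. How, "FASTER: Fast and safe trajectory planner for navigation in unknown environments," *IEEE Trans. Robot.*, vol. 38, 2022.

[8] D. Saccani and L. Fagiano, "Autonomous UAV navigation in an unknown environment via multi-trajectory model predictive control," *Proc. European Control Conf.*, 2021.

[9] L. Janson, T. Hu, and M. Pavone, "Safe motion planning in unknown environments: Optimality benchmarks and tractable policies," arXiv:1804.05804, 2018.

[10] M. Prajapat, J. Köhler, M. Turchetta, A. Krause, and M. N. Zeilinger, "Safe guaranteed exploration for non-linear systems," arXiv:2402.06562, 2024.

[11] V. J. Lumelsky and A. A. Stepanov, "Path-planning strategies for a point mobile automaton moving amidst unknown obstacles of arbitrary shape," *Algorithmica*, vol. 2, 1987.

[12] C. H. Papadimitriou and M. Yannakakis, "Shortest paths without a map," *Theoret. Comput. Sci.*, vol. 84, 1991.

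[13] S. Karaman and E. Frazzoli, "High-speed flight in an ergodic forest," *Proc. IEEE Int. Conf. Robot. Autom.*, 2012.

[14] N. Berger, N. Gantert, and Y. Peres, "The speed of biased random walk on percolation clusters," *Probab. Theory Relat. Fields*, vol. 126, 2003.

[15] O. Angel, I. Benjamini, E. Ofek, and U. Wieder, "Routing complexity of faulty networks," *Random Struct. Algorithms*, vol. 32, 2008.

[16] G. Grimmett, *Percolation*, 2nd ed. Springer, 1999.

[17] M. D. Penrose and A. Pisztora, "Large deviations for discrete and continuous percolation," *Adv. Appl. Probab.*, vol. 28, 1996.

[18] P. Antal and A. Pisztora, "On the chemical distance for supercritical Bernoulli percolation," *Ann. Probab.*, vol. 24, 1996.

[19] Á. Timár, "Boundary-connectivity via graph theory," *Proc. Amer. Math. Soc.*, vol. 141, 2013.
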